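# The worst-case sample size for fitting semiparametric model averages with many categories

Claude

*Autonomous unpublished manuscript*

## Abstract

The model averaging method of Li, Lv, Wan and Liao (2020) fits $p$ varying coefficient multinomial logistic sub-models by maximum likelihood, with $J$ categories and $K$ spline functions per coefficient. Its theory cannot be extended below the sample size at which these fits exist. We determine that sample size in the worst case, assuming covariates with a density, nonrandom knots, a fixed spline order and $\log(JK)=o(p)$. It is governed by a *confusion strength* $\alpha$: the least ratio, over knot intervals and groupings of the categories, of the local Bayes error to the number of groups minus one. For every such distribution, $(1+\epsilon)pK/\alpha$ observations suffice with probability tending to one. For every connected weighted graph of pairwise confusions, we construct a correctly specified model in which, with the same probability, $(1-\epsilon)pK/\alpha$ observations leave every sub-model and every boosted refit without a maximiser. If one knows only that each split of the categories into two groups has local Bayes error at least $b<1/J$, the required sample size is $\{2+o(1)\}(1-1/J)pK/b$.

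**Keywords:** Boosting, Graph strength, Model averaging, Multinomial logistic model, Separation, Varying coefficient model.

## 1 Introduction

Model averaging replaces the choice of one model by a weighted combination of several. Since Hansen (2007), its theory has concentrated on the weights; Wan et al. (2025) give recent upper and lower bounds for their estimation. Such results take well-behaved candidate fits as their starting point. With a categorical response this is a real restriction, because the likelihood may have no maximiser.

Li et al. (2020) proposed semiparametric model averaging prediction (SMAP) for $J$ categories. Each of $p$ covariates serves in turn as the index variable of a varying coefficient logit model. The spline likelihood fits are then averaged, with or without AdaBoost reweighting. Their error bound for the weights tends to zero only if $K^2p^4=o(n)$, and their discussion points to $p>n$ as the regime in which fitting becomes difficult or infeasible. We ask where between these extremes the method ceases to be defined, and how that point depends on the categories.

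Albert and Anderson (1984) characterised existence of the maximum likelihood estimate for a given sample; Sablica et al. (2026) give a recent general treatment. The probability of existence is well studied for binary parametric models. Wendel (1962) and Cover (1965) treated fair random labels, and Wagner and Welzl (2001) proved that case extremal. Candès and Sur (2020) found the phase transition for Gaussian covariates, and Tang and Ye (2020) extended it to elliptical ones. Chardon et al. (2024) obtained finite-sample results for regular designs. Without distributional assumptions, Hayakawa et al. (2023) showed that $3d/v$ observations suffice for $d$ parameters and Tukey depth $v$. Their recursion, or the bounds of Campi and Garatti (2008) and Calafiore (2010) for random convex programs, reduces the constant to one as $d\to\infty$.

For several categories, De Loera and Hogan (2020) gave sufficient conditions when the labels are uniform and independent of symmetric covariates. Tan and Bellec (2023) analysed the estimator under Gaussian designs. The distribution-free bounds above can also be used, either on all parameters at once or on pairs of categories. As Example 1 shows, both routes can lose a factor of order $J$.

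The vehicle data of Li et al. (2020) suggest what is missing. Two kinds of car are often mistaken for each other, while buses and vans are easily recognised. One therefore needs a measure of how well the confusions *connect* the categories.

This paper makes three contributions. Firstly, we identify such a measure and prove a finite-sample guarantee in terms of it. The guarantee needs no moment, eigenvalue or specification assumption. Secondly, we show that its leading constant is attained for every connected graph of pairwise confusions when $\log(JK)=o(p)$. The threshold is then set by the strength of the graph, which is its fractional spanning tree packing number. Thirdly, in the same regime, we find the exact worst-case price of having $J$ categories instead of two at a given two-group Bayes error. The number of parameters grows by the factor $J-1$, but the required sample size grows only by the factor $2(1-1/J)$.

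Section 2 states the results, Section 3 gives two examples, and Section 4 discusses their scope. Proofs are in the Appendix.

## 2 Methodology

### 2.1 Sub-models and estimability

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\mathbb R^p\times\{1,\dots,J\}$, where $J\ge2$. Write $\pi_j(x)=\Pr(Y=j\mid X=x)$ and $\pi_A=\sum_{j\in A}\pi_j$. We use two conditions.

**Condition 1.** *$X$ has a Lebesgue density.*

**Condition 2.** *For each $s$, nonrandom simple knots divide the line into intervals $I_{s1},\dots,I_{sL}$. The corresponding B-splines of order $q$ are $B_{s1},\dots,B_{sK}$, where $K=L+q-1$, with the outer polynomial pieces extended as needed.*

On $I_{s\ell}$ only the B-splines with index in $S_\ell=\{\ell,\dots,\ell+q-1\}$ are nonzero. There they form a basis of the polynomials of degree less than $q$.

Let $x_{-s}$ be $x$ without its $s$th coordinate. The $s$th sub-model gives category $j$ a probability proportional to $\exp f_j(x)$, where

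$$f_j(x)=\sum_{k=1}^K B_{sk}(x_s)\,(1,x_{-s}^T)\gamma_{jk},\qquad \gamma_{jk}\in\mathbb R^p,\quad \gamma_{Jk}=0. \tag{1}$$

It is fitted by maximising

$$l(\gamma)=\sum_{i=1}^n\tau_i\Big\{f_{Y_i}(X_i)-\log\sum_{j=1}^J e^{f_j(X_i)}\Big\}. \tag{2}$$

SMAP takes $\tau_i=1$, and the AdaBoost rounds use other positive weights. Given the fitted probabilities $\hat\pi^{(s)}_{ij}$, SMAP chooses $\hat w$ in the unit simplex to minimise

$$\Delta(w)=\sum_{i,j}\{\hat\pi^w_{ij}-\mathrm I(Y_i=j)\}^2,\qquad \hat\pi^w_{ij}=\sum_{s=1}^p w_s\hat\pi^{(s)}_{ij}. \tag{3}$$

A *separating direction* is a nonzero $\gamma$ with $f_{Y_i}(X_i)\ge f_j(X_i)$ for all $i$ and $j$. We call a sub-model *estimable* if it has none. This is equivalent to (2) having a unique finite maximiser (Albert and Anderson, 1984). The criterion does not involve the positive weights $\tau_i$, so it covers every boosting round.

### 2.2 Confusion strength

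For a partition $\mathcal A$ of the categories into $|\mathcal A|$ blocks, define

$$e_{s\ell}(\mathcal A)=E\Big[\mathrm I(X_s\in I_{s\ell})\big\{1-\max_{A\in\mathcal A}\pi_A(X)\big\}\Big].$$

We call $Le_{s\ell}(\mathcal A)$ the *local Bayes error*. With knots at population quantiles, it is the least possible error in predicting the block of $Y$, given $X_s\in I_{s\ell}$. Put

$$\alpha=\min_{s,\ell}\ \min_{|\mathcal A|\ge2}\frac{Le_{s\ell}(\mathcal A)}{|\mathcal A|-1},\qquad \beta=\min_{s,\ell}\ \min_{|\mathcal A|=2}Le_{s\ell}(\mathcal A). \tag{4}$$

We call $\alpha$ the *confusion strength*. These quantities satisfy

$$\frac{J}{2(J-1)}\,\beta\le\alpha\le\beta\le\frac1J. \tag{5}$$

For the first inequality, note that $\sum_{A}\min(\pi_A,1-\pi_A)\le2(1-\max_A\pi_A)$, so $|\mathcal A|\beta\le2Le_{s\ell}(\mathcal A)$. For the last, split off the rarest category in the least probable interval.

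**Theorem 1.** *Under Conditions 1 and 2, if $n\alpha\ge pK$, then*

$$\Pr(\text{some sub-model is not estimable})\le4pKJ^{20}\exp\Big\{-\frac1q\Big(\sqrt{n\alpha/K}-\sqrt p\Big)^2\Big\}. \tag{6}$$

Thus $n\ge(1+\epsilon)pK/\alpha$ suffices when $q$ and $\epsilon>0$ are fixed and $\log(JK)=o(p)$. The exponent 20 has not been optimised.

**Remark 1.** A direction that gives one score to each block of $\mathcal A$ has $(|\mathcal A|-1)pK$ free parameters. Theorem 1 says that it is enough for the expected number of Bayes errors to exceed this count, locally and for every partition. An analogous count governs the rigidity of linked bodies (Tay, 1984).

### 2.3 A matching lower bound

A *confusion graph* assigns weights $g_{jj'}\ge0$ to unordered pairs of distinct categories, with total weight at most $1/2$. It describes a population in which a fraction $2g_{jj'}$ of the subjects are equally likely to belong to $j$ or $j'$, and the rest are unambiguous. Let $g(\mathcal A)$ be the total weight of the pairs split by $\mathcal A$. The *strength* of the graph is

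$$\sigma=\min_{|\mathcal A|\ge2}\frac{g(\mathcal A)}{|\mathcal A|-1}. \tag{7}$$

It is positive exactly when the graph is connected, and it can be computed in polynomial time (Cunningham, 1985).

**Theorem 2.** *Let $q\ge2$ and $p\ge11$, and use equally spaced knots on $[0,1]$. Take any connected confusion graph, any partition $\mathcal A^*$ attaining (7), and any $\delta\in(0,1)$. There is a distribution satisfying Condition 1, with $X\in[0,1]^p$, that has the following properties.*

*(a) Every sub-model is correctly specified, and $|Le_{s\ell}(\mathcal A)-g(\mathcal A)|\le\delta g(\mathcal A)$ for all $s,\ell,\mathcal A$. In particular, $|\alpha/\sigma-1|\le\delta$.*

*(b) For each $n\le(p-10)K/\sigma$, with probability at least*

$$1-3pKJ^2\exp\Big\{-\Big(\sqrt{p-10}-\sqrt{n\sigma/K}\Big)^2\Big\}, \tag{8}$$

*the likelihood (2) has no maximiser, for any sub-model and any positive weights $\tau_i$.*

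*(c) On the same event, along every sequence on which (2) approaches its supremum, the fitted probability of the block of $\mathcal A^*$ containing $Y_i$ tends to one for every $i$.*

Suppose that $q$ is fixed, $\delta\to0$ and $\log(JK)=o(p)$. By Theorems 1 and 2, these models pass at $n=\{1+o(1)\}pK/\sigma$ from having no estimable sub-model to having all sub-models estimable. The worst case in terms of $\beta$ follows.

**Corollary 1.** *Fix $q\ge2$, use equally spaced knots on $[0,1]$, and let $\log(JK)=o(p)$ and $0<b<1/J$. Let $n^*$ be the least $n$ such that, for every distribution satisfying Condition 1 with $\beta\ge b$, all sub-models are estimable with probability at least $1/2$. Then*

$$n^*=\{2+o(1)\}\Big(1-\frac1J\Big)\frac{pK}{b}.$$

*The same holds if only correctly specified distributions are allowed. Both $b$ and $J$ may vary with $p$.*

**Remark 2.** With $q=L=1$, a sub-model is the ordinary multinomial logit model on $p-1$ covariates. Theorem 1 includes this case, and the proof of Theorem 2 applies to the sub-model $s=p$. The same thresholds therefore hold for that model, with $K=1$.

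### 2.4 The range of the averaging method

A standard empirical process argument, for which we claim no novelty, shows that the weights are useful once $n$ is of larger order than Theorem 1 requires. Let $\mathcal L(w)=n^{-1}\sum_{i,j}\{\hat\pi^w_{ij}-\pi_j(X_i)\}^2$.

**Corollary 2.** *Fix $J$ and $q$, and assume Conditions 1 and 2. If $n\alpha/\{K(p+\log K)\}\to\infty$, then SMAP is defined with probability tending to one, and*

$$\mathcal L(\hat w)\le\min_w\mathcal L(w)+O_p\big(\sqrt{pK/n}\big).$$

**Remark 3.** The order $pK$ is necessary for every distribution. Give each design vector of (1) the sign $+$ if $Y_i=1$ and $-$ otherwise. Estimability puts the origin in the interior of the convex hull of these signed vectors. By Wagner and Welzl (2001), this has probability at most $\Pr\{\mathrm{Bin}(n-1,1/2)\ge pK\}$. Their absolute continuity assumption can be removed by smoothing, since the event is open.

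For instance, take $K\asymp n^{1/5}$ as in Li et al. (2020), with $\alpha$ bounded away from zero. Their bound requires $p=o(n^{3/20})$. Corollary 2 gives vanishing excess loss for $p=o(n^{4/5})$, and the exponent $4/5$ cannot be raised.

## 3 Examples

**Example 1.** Let every pair have weight $1/\{J(J-1)\}$. A partition into $m$ blocks splits at least $(m-1)(2J-m)/2$ pairs. Hence $\sigma=1/\{2(J-1)\}$, attained by the partition into singletons. The transition is at $2(J-1)pK$, or two observations per parameter.

Earlier distribution-free bounds ask for much more, even when $K=1$. Applied to all parameters, they divide the dimension $(J-1)p$ by the smallest error, which is about $1/J$. Applied to pairs, they divide $p$ by the pairwise overlap $1/\{J(J-1)\}$. Both give order $J^2p$.

Below the transition, Theorem 2(c) shows that every sub-model interpolates the labels in the limit. Criterion (3) is then identically zero, and the first AdaBoost error is zero. Allowing infinite coefficients therefore does not rescue either procedure.

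This failure is invisible to binary diagnostics. Fix $J\ge3$ and let $n\sim cpK$ with $J<c<2(J-1)$. By Theorem 1, with probability tending to one, the sub-models are estimable after every merger of the categories into two groups. By Theorem 2, none is estimable for the original response.

**Example 2.** Consider an idealised vehicle problem with two cars, a bus and a van. Give the pair of cars weight $W$, the bus–van pair weight $u$, and the other four pairs weight $u/2$. Assume $W\ge3u>0$ and $W+3u\le1/2$.

The two-block partitions have ratio at least $2u$ in (7), as does the partition into singletons. The minimum is $\sigma=3u/2$, attained by the three blocks {cars}, {bus}, {van}. The transition is at $2pK/(3u)$. It does not depend on $W$, although the two cars account for at least half of the Bayes error.

## 4 Conclusion and discussion

When $\log(JK)=o(p)$, the worst-case sample size for fitting SMAP depends on how strongly the confusions connect the categories. Neither a different choice of averaging weights nor a positive reweighting of the observations can lower it. Going below it requires different sub-model fits, such as penalised ones.

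The results have three limitations. The least favourable models have large coefficients and nearly collinear covariates, and a particular design may need fewer than $pK/\alpha$ observations. Theorem 2 realises every system of Bayes errors generated by a connected confusion graph, but we do not claim that Theorem 1 is attained for every other system. Finally, Corollary 2 concerns prediction loss and does not sharpen the rate of Li et al. (2020) for the weight vector itself.

## Appendix

We begin with three lemmas. The first is a Chernoff form of the known bound for random convex programs (Campi and Garatti, 2008; Calafiore, 2010). We prove it by the thinning argument of Clarkson and Shor (1989).

**Lemma 1.** *Let $F$ be a closed convex subset of a $d$-dimensional Euclidean space. Let $C_1,\dots,C_n$ be i.i.d. random closed convex polyhedra with $\Pr(\gamma\notin C_1)\ge v$ for every $\gamma\in F$. For $0<\rho\le1$,*

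$$\Pr(F\cap C_1\cap\dots\cap C_n\ne\emptyset)\le\rho^{-d}e^{-(1-\rho)nv}.$$

*Proof.* For $T\subseteq\{1,\dots,n\}$, let $\gamma_T$ be the point of least norm in $F\cap\bigcap_{i\in T}C_i$, when this set is nonempty. Choose $T$ by retaining each index independently with probability $\rho$. Let $G$ be the event that $\gamma_T$ exists and belongs to every $C_i$. Conditioning on the retained sets gives

$$\Pr(G)\le E(1-v)^{n-|T|}=\{1-(1-\rho)v\}^n\le e^{-(1-\rho)nv}.$$

Suppose that the full intersection is nonempty, with least-norm point $\gamma^*$. The convex sets $F\cap\{\|\gamma\|<\|\gamma^*\|\},C_1,\dots,C_n$ have no common point. By Helly's theorem, some subfamily of at most $d+1$ has none, and it must include the first set. Thus there is $T_0$ with $|T_0|\le d$ such that $\gamma_T=\gamma^*$ whenever $T\supseteq T_0$. So $G$ has conditional probability at least $\rho^d$. Comparing the two bounds proves the lemma. ∎

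**Lemma 2.** *For nonnegative $d_1,\dots,d_K$,*

$$\frac1L\sum_{\ell}\min_{k\in S_\ell}d_k\le\frac1K\sum_kd_k\le\frac1L\sum_\ell\max_{k\in S_\ell}d_k.$$

*Proof.* By integrating over level sets, it suffices to prove the second inequality when $d$ is the indicator of a set $S$. It is clear if $S$ meets every $S_\ell$. Otherwise suppose that $S$ misses $S_{\ell_0}$. Send $k\in S$ to $\ell=k$ if $k<\ell_0$, and to $\ell=k-q+1$ if $k\ge\ell_0+q$. This map is injective and satisfies $k\in S_\ell$. Hence $S$ meets at least $|S|\ge L|S|/K$ of the sets $S_\ell$.

The first inequality is the second applied to $\max_{k'}d_{k'}-d_k$. ∎

The next lemma removes any exponential dependence on $J$. Counting cuts through tree packings is an idea of Karger (2000), used for multiway cuts by Thorup (2008). An *ordered partition* is a partition with a ranking of its blocks.

**Lemma 3.** *Let $\nu$ be a finite measure and $c(\mathcal A)=\int(1-\max_{A\in\mathcal A}\pi_A)\,d\nu$. Suppose that $c(\mathcal A)\ge|\mathcal A|-1$ for all $\mathcal A$. Then, for each integer $N\ge1$, at most $J^{10N}$ ordered partitions have $c(\mathcal A)\le N$.*

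*Proof.* Give the pair $\{j,j'\}$ the weight $\omega_{jj'}=2\int\pi_j\pi_{j'}\,d\nu$. The total weight of the pairs split by $\mathcal A$ is $\omega(\mathcal A)=\int(1-\sum_A\pi_A^2)\,d\nu$. Since $\max_A\pi_A^2\le\sum_A\pi_A^2\le\max_A\pi_A$, we have, as in Cover and Hart (1967),

$$|\mathcal A|-1\le c(\mathcal A)\le\omega(\mathcal A)\le2c(\mathcal A).$$

By the theorem of Nash-Williams (1961) and Tutte (1961), a multigraph has $r$ edge-disjoint spanning trees if every partition $\mathcal A$ splits at least $r(|\mathcal A|-1)$ edges. Apply it with $\lceil r\omega_{jj'}\rceil$ parallel edges, choose one of the trees uniformly, and let $r\to\infty$ along a subsequence. We obtain a random spanning tree that contains $\{j,j'\}$ with probability at most $\omega_{jj'}$.

If $c(\mathcal A)\le N$, the expected number of tree edges split by $\mathcal A$ is at most $2N$. With probability at least $1/2$, at most $4N$ are split.

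For a fixed rooted tree, an ordered partition is determined by the rank of the root and a list of the split edges, each with the rank at its far end. So at most $J(J^2)^{4N}$ ordered partitions split $4N$ edges or fewer. Taking expectations, the required count is at most $2J^{8N+1}\le J^{10N}$. ∎

### Proof of Theorem 1

Fix $s$ and drop it from the notation. Put $\lambda=n\alpha/K$ and $\theta=(\sqrt\lambda-\sqrt p)^2/q$. We may assume that the right side of (6) is less than one.

*Step 1: patterns.* A *pattern* is a sequence $\mathcal P=(\mathcal P_1,\dots,\mathcal P_K)$ of ordered partitions of the categories such that $D=\sum_k(|\mathcal P_k|-1)\ge1$. Let $\xi$ be a standard Gaussian vector in $\mathbb R^p$, independent of the sample. Define $F(\mathcal P,\xi)$ as the set of parameters in (1) satisfying, for every $k$,

- $\gamma_{jk}=\gamma_{j'k}$ if $j$ and $j'$ share a block of $\mathcal P_k$;
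- $\xi^T(\gamma_{jk}-\gamma_{j'k})\ge1$ if $\mathcal P_k$ ranks $j$ above $j'$.

This is a closed convex subset of a linear space of dimension $pD$.

Suppose that the sample has a separating direction $\gamma$. Almost every $\xi$ is orthogonal to none of the nonzero differences $\gamma_{jk}-\gamma_{j'k}$. For such $\xi$, a positive multiple of $\gamma$ lies in some $F(\mathcal P,\xi)$. It therefore suffices to bound, for fixed $\xi$, the sum over patterns of the probability that $F(\mathcal P,\xi)$ contains a separating direction.

*Step 2: one pattern.* Let $\mathcal Q_\ell$ be the common refinement of the partitions $\mathcal P_k$, $k\in S_\ell$. Take $\gamma\in F(\mathcal P,\xi)$. On $\{x_s\in I_\ell\}$, the difference $f_j-f_{j'}$ vanishes identically if $j$ and $j'$ share a block of $\mathcal Q_\ell$. Otherwise it is a nonzero polynomial. By Condition 1, the set of categories with the highest score is almost surely exactly one block of $\mathcal Q_\ell$. Hence

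$$\Pr\{f_Y(X)<\max_jf_j(X)\}\ge v:=\sum_\ell e_\ell(\mathcal Q_\ell).$$

Put $t=Kv/\alpha$. By (4) and Lemma 2,

$$t\ge\frac KL\sum_\ell(|\mathcal Q_\ell|-1)\ge\frac KL\sum_\ell\max_{k\in S_\ell}(|\mathcal P_k|-1)\ge D.$$

Apply Lemma 1 with $C_i=\{\gamma:f_{Y_i}(X_i)\ge f_j(X_i)\text{ for all }j\}$ and $\rho=\sqrt{p/\lambda}$. Here $d\le pt$, $nv=\lambda t$ and $\log(1/\rho)\le1/\rho-1$. The probability for this pattern is therefore at most

$$\exp\big[t\{p(1/\rho-1)-(1-\rho)\lambda\}\big]=e^{-q\theta t}. \tag{9}$$

*Step 3: summation.* For each $k$, let

$$c_k(\mathcal A)=\frac K\alpha\sum_{\ell:\,k\in S_\ell}e_\ell(\mathcal A).$$

The sum is nonempty and $K\ge L$, so $c_k$ satisfies the hypothesis of Lemma 3. Refining a partition cannot reduce its Bayes error, and $|S_\ell|=q$. Hence $\sum_kc_k(\mathcal P_k)\le qt$, and (9) is at most $\prod_ke^{-\theta c_k(\mathcal P_k)}$.

Put $z=J^{20}e^{-\theta}$, so that $z<1/(4K)$. Group the ordered partitions with at least two blocks by the integer part of $c_k$. Lemma 3 gives

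$$\sum_{|\mathcal A|\ge2}e^{-\theta c_k(\mathcal A)}\le\sum_{N\ge1}J^{10(N+1)}e^{-\theta N}\le\sum_{N\ge1}z^N\le2z.$$

The sum of (9) over all patterns is at most $(1+2z)^K-1\le4Kz$. Summing over the $p$ sub-models proves (6). ∎

### Proof of Theorem 2

Write $p'=p-10$ and $\theta=(\sqrt{p'}-\sqrt{n\sigma/K})^2$. For parts (b) and (c), we need only consider $n$ for which (8) is positive. Number the blocks of $\mathcal A^*$ by $1,\dots,m$, and let $a(j)$ be the block containing $j$.

*Step 1: an ideal model.* Draw a set $\mathcal E=\{j_1,j_2\}$, equal to the pair $\{j,j'\}$ with probability $2g_{jj'}$. With the remaining probability, put $j_1=j_2=1$. Let $Y$ be uniform on $\mathcal E$. Independently, let $(U,V)$ be uniform on $[0,1]\times[0,1]^{p'}$.

In a sample of size $n$, call observation $i$ *crossing* if $\mathcal E_i$ meets two blocks. Let $a_i$ be the block containing $Y_i$ and $a_i'$ the other one. With $u_1,\dots,u_m$ the standard basis of $\mathbb R^m$, define

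$$Z_i=(u_{a_i}-u_{a_i'})\otimes B(U_i)\otimes V_i,$$

where $B$ is the vector of B-splines. We claim that

$$\Pr\big(0\in\operatorname{conv}\{Z_i:i\text{ crossing}\}\big)\le2KJ^2e^{-\theta}. \tag{10}$$

*Step 2: the span of a positive dependence.* If $U_i\in I_\ell$, then $Z_i$ belongs to

$$H_i=(u_{a_i}-u_{a_i'})\otimes\mathbb R^{S_\ell}\otimes\mathbb R^{p'}.$$

Given the sets $\mathcal E_i$, the labels and the intervals, the $Z_i$ are independent. Each lies in any fixed proper subspace of $H_i$ with probability zero, because a nonzero linear functional on $H_i$ gives a nonzero polynomial in $(U_i,V_i)$. Conditioning on the other vectors shows that, almost surely, whenever $Z_i$ lies in the span of some of the others, all of $H_i$ lies in that span.

Suppose that $\sum_{i\in T}\lambda_iZ_i=0$, with $T$ nonempty and all $\lambda_i>0$. Then the $Z_i$, $i\in T$, positively span their linear span. By the previous paragraph, that span is $H=\sum_{i\in T}H_i$.

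For each $k$, form a graph on $\{1,\dots,m\}$ from the edges $\{a_i,a_i'\}$ of those $i\in T$ whose interval $\ell$ satisfies $k\in S_\ell$. Let $\mathcal R_k$ be its partition into connected components, and put $r_k=m-|\mathcal R_k|$. The space $H$ consists of the arrays whose $k$th slice sums to zero over each part of $\mathcal R_k$, for every $k$. Thus

$$\dim H=p'R,\qquad R=\sum_kr_k\ge1.$$

Spanning forests of these graphs determine $H$. So there are at most $(KJ^2)^R$ possible spaces for each $R$.

*Step 3: one space.* Fix such a space $H$. Merging the blocks of $\mathcal A^*$ according to $\mathcal R_k$ leaves $m-r_k$ blocks. By (7), the pairs that are still split have weight at least $\sigma(m-r_k-1)$. Since $g(\mathcal A^*)=\sigma(m-1)$, the pairs that cease to be split have weight at most $\sigma r_k$.

A crossing observation in $I_\ell$ has $H_i\subseteq H$ only if its two blocks are merged by every $\mathcal R_k$ with $k\in S_\ell$. Lemma 2 therefore gives

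$$\Pr(i\text{ is crossing and }H_i\subseteq H)\le\frac{2\sigma}L\sum_\ell\min_{k\in S_\ell}r_k\le\frac{2\sigma R}K.$$

Given all $(\mathcal E_i,U_i,V_i)$, the signs of the $Z_i$ are independent and fair. By Wendel (1962) and Cover (1965), $N$ vectors in general position in $\mathbb R^d$, with such signs, positively span $\mathbb R^d$ with probability $\Pr\{\mathrm{Bin}(N-1,1/2)\ge d\}$. For arbitrary vectors this is an upper bound, since positive spanning survives small perturbations.

It follows that the observations with $H_i\subseteq H$ positively span $H$ with probability at most $\Pr(N'\ge d)$. Here $d=p'R$, and $N'$ is binomial with mean at most $\mu=n\sigma R/K\le d$. Taking $y=\sqrt{d/\mu}$ and using $\log y\ge1-1/y$,

$$\Pr(N'\ge d)\le y^{-d}e^{\mu(y-1)}\le e^{-(\sqrt d-\sqrt\mu)^2}=e^{-\theta R}.$$

Summing $(KJ^2e^{-\theta})^R$ over $R\ge1$ proves (10).

Let $G_M$ be the event that there are functions $F_a=\eta_a^T\{B(U)\otimes V\}$, $a=1,\dots,m$, bounded by $M$ in absolute value on the sample, with $F_{a_i}-F_{a_i'}\ge1$ at every crossing observation. The separating hyperplane theorem and (10) give

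$$\lim_{M\to\infty}\Pr(G_M)\ge1-2KJ^2e^{-\theta}. \tag{11}$$

*Step 4: a correctly specified model.* We encode $\mathcal E$ in eight covariates. Consider the monic quartics

$$\phi(z)=(z-j_1)^2(z-j_2)^2,\qquad\psi(z)=\{z-a(j_1)\}^2\{z-a(j_2)\}^2.$$

For $\kappa\in(0,1)$, add independent uniform $[0,\kappa]$ variables to their eight non-leading coefficients. Call the results $T_1,\dots,T_8$ and the perturbed polynomials $\tilde\phi,\tilde\psi$. On $\{1,\dots,J\}$, each polynomial changes by at most $4J^3\kappa$.

Let $h$ be a fixed nonconstant affine function mapping all possible values of the $T_r$ into $[0,1]$. Take the coordinates $X_9,\dots,X_p$ to be independent uniform variables on $[0,1]$, independent of $\mathcal E$ and the $T_r$. Set

$$X_r=(1-\kappa)X_9+\kappa h(T_r),\qquad r=1,\dots,8.$$

Then $X$ has a density. For each $z$, both $\tilde\phi(z)$ and $\tilde\psi(z)$ are affine functions of $X$. Generate $Y$ from $X$ with

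$$\pi_j(X)\propto\exp\{-\kappa^{-1/2}\tilde\phi(j)\}.$$

Since $q\ge2$, every sub-model contains all affine scores and is correctly specified.

We have $\phi=0$ on $\mathcal E$ and $\phi\ge1$ at the other categories. As $\kappa\to0$, the conditional law of $Y$ therefore converges uniformly to the uniform law on $\mathcal E$.

Fix $s$, and let $V$ consist of $p'$ of the coordinates $X_{10},\dots,X_p$ other than $X_s$. For $s\le8$, given $(\mathcal E,T_s,V)$, the variable $X_s$ is uniform on a subinterval of $[0,1]$ of length $1-\kappa$. For $s\ge9$ it is exactly uniform. Hence the law of $(\mathcal E,Y,X_s,V)$ converges in total variation to the ideal law of Step 1.

These two convergences give $Le_{s\ell}(\mathcal A)\to g(\mathcal A)$ for all $s,\ell,\mathcal A$. The limit is positive when $|\mathcal A|\ge2$, so (a) holds for small $\kappa$.

*Step 5: separation.* Take $M=\kappa^{-1/2}$. By (11), total variation convergence and a union bound, for small $\kappa$ the event $G_M$ holds for all $p$ sub-models with probability at least (8). Only finitely many $n$ are involved, so one $\kappa$ serves for all of them.

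On this event define, in each sub-model,

$$f_j=F_{a(j)}-(2M+1)\tilde\psi\{a(j)\}.$$

These scores are equal within each block. With $\psi$ in place of $\tilde\psi$, the block containing $Y_i$ exceeds every other block by at least one at each observation. The perturbation changes a difference of scores by at most $8J^3\kappa(2M+1)$, which is less than one for small $\kappa$. Subtracting $f_J$ from every score gives a parameter of (1) that strictly separates the blocks.

Write (2) as $l=l_1+l_2$. Here $l_1<0$ is the weighted log-likelihood of the observed blocks, and $l_2$ is that of the labels given their blocks. Moving to infinity along the direction just constructed leaves $l_2$ unchanged and sends $l_1$ to zero. Hence, for every $\gamma$,

$$\sup l-l(\gamma)\ge-l_1(\gamma)>0.$$

The supremum is not attained, and approaching it forces $l_1\to0$. This proves (b) and (c). ∎

### Proof of Corollary 1

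Put $n_0=2(1-1/J)pK/b$ and fix $\epsilon\in(0,1)$. If $n\ge(1+\epsilon)n_0$, then (5) gives $n\alpha/K\ge(1+\epsilon)p$. So (6) tends to zero uniformly over the class.

For the converse, choose $b'$ with $b<b'<\min\{1/J,(1+\epsilon)b\}$. Give every pair the weight $b'/(J-1)$. This confusion graph has minimum two-block cut $b'$ and, by the count in Example 1, strength $b'J/\{2(J-1)\}$. Apply Theorem 2 with $(1-\delta)b'\ge b$, so that $\beta\ge b$. If $n\le(1-\epsilon)n_0$, then $n\sigma/K\le(1-\epsilon^2)p$, and (8) tends to one. ∎

### Proof of Corollary 2

The first assertion follows from (6). Since $\Delta(\hat w)\le\Delta(w)$ for all $w$,

$$\mathcal L(\hat w)-\min_w\mathcal L(w)\le\frac4n\sum_j\sup_{\varphi\in\Phi_j}\Big|\sum_i\{\mathrm I(Y_i=j)-\pi_j(X_i)\}\varphi(X_i)\Big|,$$

where $\Phi_j$ contains the $j$th probability functions of all sub-models.

Write $z_{j'}=1/(1+e^{f_{j'}-f_j})$. Then $\varphi=\{1+\sum_{j'\ne j}(z_{j'}^{-1}-1)\}^{-1}$, and its partial derivatives are $\varphi^2/z_{j'}^2\le1$. Within a sub-model, each $z_{j'}$ is a monotone transform of a member of a $pK$-dimensional linear space. The uniform $L_2$ entropy of $\Phi_j$ at radius $r\le1$ is therefore $O\{pK\log(2/r)\}$, and each supremum has expectation $O(\sqrt{npK})$ (van der Vaart and Wellner, 1996, Lemmas 2.6.15 and 2.6.18, Theorems 2.6.7 and 2.14.1). ∎

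## References

Albert, A., and Anderson, J. A. (1984). On the existence of maximum likelihood estimates in logistic regression models. *Biometrika*, 71, 1–10.

Calafiore, G. C. (2010). Random convex programs. *SIAM Journal on Optimization*, 20, 3427–3464.

Campi, M. C., and Garatti, S. (2008). The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization*, 19, 1211–1230.

Candès, E. J., and Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *The Annals of Statistics*, 48, 27–42.

Chardon, H., Lerasle, M., and Mourtada, J. (2024). Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.

Clarkson, K. L., and Shor, P. W. (1989). Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4, 387–421.

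Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, 14, 326–334.

Cover, T. M., and Hart, P. E. (1967). Nearest neighbor pattern classification. *IEEE Transactions on Information Theory*, 13, 21–27.

Cunningham, W. H. (1985). Optimal attack and reinforcement of a network. *Journal of the ACM*, 32, 549–561.

De Loera, J. A., and Hogan, T. A. (2020). Stochastic Tverberg theorems and their applications in multi-class logistic regression, data separability, and centerpoints of data. arXiv:1907.09698.

Hansen, B. E. (2007). Least squares model averaging. *Econometrica*, 75, 1175–1189.

Hayakawa, S., Lyons, T., and Oberhauser, H. (2023). Estimating the probability that a given vector is in the convex hull of a random sample. *Probability Theory and Related Fields*, 185, 705–746.

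Karger, D. R. (2000). Minimum cuts in near-linear time. *Journal of the ACM*, 47, 46–76.

Li, J., Lv, J., Wan, A. T. K., and Liao, J. (2020). AdaBoost semiparametric model averaging prediction for multiple categories. *Journal of the American Statistical Association*, doi:10.1080/01621459.2020.1790375.

Nash-Williams, C. St. J. A. (1961). Edge-disjoint spanning trees of finite graphs. *Journal of the London Mathematical Society*, 36, 445–450.

Sablica, L., Hornik, K., and Rusch, T. (2026). The geometry of existence and uniqueness of maximum likelihood estimation in categorical response models. arXiv:2610.08100.

Tan, K., and Bellec, P. C. (2023). Multinomial logistic regression: asymptotic normality on null covariates in high-dimensions. arXiv:2305.17825.

Tang, W., and Ye, Y. (2020). The existence of maximum likelihood estimate in high-dimensional binary response generalized linear models. arXiv:1908.06208.

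Tay, T.-S. (1984). Rigidity of multi-graphs. I. Linking rigid bodies in n-space. *Journal of Combinatorial Theory, Series B*, 36, 95–112.

Thorup, M. (2008). Minimum k-way cuts via deterministic greedy tree packing. *Proceedings of the 40th ACM Symposium on Theory of Computing*, 159–166.

Tutte, W. T. (1961). On the problem of decomposing a graph into n connected factors. *Journal of the London Mathematical Society*, 36, 221–230.

van der Vaart, A. W., and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

Wagner, U., and Welzl, E. (2001). A continuous analogue of the upper bound theorem. *Discrete & Computational Geometry*, 26, 205–219.

Wan, Z., Fang, F., and Jiang, B. (2025). High-dimensional model averaging via cross-validation. arXiv:2506.08451.

Wendel, J. G. (1962). A problem in geometric probability. *Mathematica Scandinavica*, 11, 109–111.
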